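# Minimax Paths in Stochastic, Time-Varying FIFO Networks with Unknown Dependence

Claude

*Autonomous unpublished manuscript*

*We consider discrete-time, first in first out (FIFO) networks in which a travel time distribution is tabulated for every arc and entry time, but the dependence among travel times is unknown. Each distribution is read as a stochastic upper bound, and a route is judged by its worst case over all joint laws. We give two algorithms. The first finds, for every deadline, a path with the least worst-case probability of late arrival, in time linear in the size of the time-expanded table. A single joint law shows that neither adaptive routing nor complete foresight improves on these paths. The second finds a path whose worst-case expected time is within a factor $1+\varepsilon$ of the best path's, in time $n^{O(1+\varepsilon^{-1}\log\kappa)}$. Here $n$ is the input size with times in unary, and $\kappa$ bounds the ratio of the slowest to the fastest travel time on an arc. For small $\varepsilon$ and $\kappa\ge4$, the order of this exponent is optimal under the exponential time hypothesis. When $\kappa$ is unrestricted, the adaptive expected time problem is NP-hard to approximate within $2^{(\log n)^{1-\eta}}$ for every fixed $\eta\in(0,1)$. The results for fixed paths remain valid when the marginals must be matched exactly, provided that the table satisfies a monotone-tail condition.*

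Routes for emergency vehicles and other critical trips are often planned from data collected one road segment at a time. Such data give a travel time distribution for each arc and time of day. They do not show whether a driver who is delayed on one arc will also be delayed on the next, although queues and slow vehicles often carry delays in this way. It is therefore important to know what a table of marginal distributions guarantees by itself, and which route has the best guarantee.

HALL (1986) showed that in stochastic, time-varying (STV) networks an adaptive policy can outperform every fixed path. MILLER-HOOKS and MAHMASSANI (2000) studied such networks with independent travel times. They gave a nonpolynomial algorithm for the a priori least expected time path and a polynomial algorithm for the best adaptive policy, and they placed the wait-and-see value below both. PRETOLANI (2000) proved the a priori problem NP-hard. GAO and CHABINI (2006) and HUANG and GAO (2012) allow dependence, but take the joint law as input. FLAJOLET, BLANDIN, and JAILLET (2018) allow uncertain marginals, but retain independence.

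Unknown dependence has been studied mainly for static random variables. MEILIJSON and NÁDAS (1979), WEISS (1986), and PADMANABHAN et al. (2022) bound project durations and related quantities. MAKAROV (1981) and RÜSCHENDORF (1982) showed that an optimized union bound is sharp for a sum of two variables. For three or more it generally is not (EMBRECHTS and PUCCETTI, 2006). The closest precedent is the work of ZEMEL (1982) and ASSOUS (1986) on arcs that are either open or closed, where the worst-case probability of disconnection is given by a shortest path. Proposition 3 below carries the underlying duality between paths and cuts (see FULKERSON, 1971) over to time-dependent travel times.

This paper solves the minimax routing problem in discrete-time FIFO networks whose marginals are stochastically bounded by the table. The worst-case arrival time distribution of a simple path is determined exactly, however many arcs the path has. For a deadline, the a priori, adaptive, and wait-and-see values coincide. For expected time, the a priori problem has an approximation scheme that is polynomial for bounded $\kappa$ and quasi-polynomial in general, whereas the general adaptive problem is hard to approximate. Thus the order of difficulty found under independence is reversed. It is also shown that, under a monotone-tail condition, the worst case for a path is attained with exactly the tabulated marginals, in contrast to the situation for static sums.

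Section 1 treats deadlines and Section 2 treats exact marginals. The approximation scheme is given in Section 3 and the lower bounds in Section 4. Section 5 concludes.

## 1. LEAST RISK PATHS

THIS SECTION DEFINES the model, presents the least risk (LR) algorithm, and constructs a least favorable joint law.

### 1.1 Problem Definition and Mathematical Formulation

Let $(\mathcal V,\mathcal A)$ be a directed graph with $v$ nodes and $m$ arcs. Parallel arcs are allowed. A driver leaves the origin $o$ at time 0 for a destination $N\ne o$ and does not wait at nodes. Every node is reachable from $o$, and time is integer valued.

For each arc $e$ and entry time $t\ge0$, a table gives a probability mass function (PMF) for the travel time, with rational probabilities on at most $P$ values in $\{1,\dots,U\}$. The PMFs do not change after time $I$. The input size $n$ is the length of the table with times written in unary. Put $H=(v-1)U$.

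Let $f_e(t,s)$ be the tabulated probability that a vehicle entering $e$ at time $t$ exits at time $s$, and let
$$G_e(t,s)=\sum_{s'>s}f_e(t,s').$$
Thus $G_e(t,s)=1$ for $s\le t$. Throughout, $G_e(t,s)$ is assumed to be nondecreasing in $t$. This is the stochastic consistency of WELLMAN, FORD, and LARSON (1995).

A *realization* assigns to every arc an integer exit time function $a_e(t)>t$ that is nondecreasing in $t$. This is the FIFO property used by Miller-Hooks and Mahmassani. A probability law on realizations is *admissible* if
$$\Pr\{a_e(t)>s\}\le G_e(t,s)\qquad\text{for all }e,t,s. \tag{1}$$
It is *exact* if equality always holds. Exact laws exist: on each arc, use the same random quantile at every entry time.

A path may repeat nodes unless it is called simple. Let $T^c$ be the arrival time along path $c$. By FIFO, deleting a cycle cannot increase $T^c$. Under an admissible law, a simple path has $T^c\le H$ almost surely.

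An *adaptive policy* chooses each arc from the arcs and times experienced so far, possibly using independent randomization. Every policy arrives no earlier than the wait-and-see time $T^*=\min_cT^c$, where $c$ ranges over paths from $o$ to $N$.

Two criteria are considered, each in the worst case over admissible laws: the probability of arriving after a deadline, and the expected arrival time. For a path, the latter is written
$$Z(c)=\sup \mathrm E[T^c].$$

### 1.2 Solution Approach

A *timetable* for a path $c=(e_1,\dots,e_k)$ starting at $o$ is a sequence of nonnegative integers $\theta_0,\dots,\theta_k$. Its *risk* is
$$\sum_{l=1}^kG_{e_l}(\theta_{l-1},\theta_l).$$
For $s\ge0$, let $R^c(s)$ be the smaller of 1 and the least risk of a timetable with $\theta_k=s$. This is nonincreasing in $s$. A timetable with risk below 1 is strictly increasing.

**PROPOSITION 1.** *Under every admissible law, $\Pr\{T^c>s\}\le R^c(s)$.*

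*Proof.* Fix a timetable ending at $s$. Suppose that $a_{e_l}(\theta_{l-1})\le\theta_l$ for every $l$. By FIFO and induction, the driver exits $e_l$ by time $\theta_l$, so $T^c\le s$. By Eq. 1 and the union bound, the supposition fails with probability at most the risk. □

The risk is additive over arcs, so it can be minimized with one scalar label for each node and time.

### 1.3 The LR Algorithm

**Step 0. Initialization.** For $0\le s\le H$, set $r_o(s)=0$ and set $r_j(s)=1$ for $j\ne o$. Set $t=0$.

**Step 1. Carry Labels Forward.** If $t\ge1$, replace $r_i(t)$ by $\min\{r_i(t),r_i(t-1)\}$ at every node $i$. When the label improves, copy its pointer as well.

**Step 2. Update Labels.** For every arc $e=(i,j)$ and every $s\le H$ with $f_e(t,s)>0$, replace $r_j(s)$ by
$$\min\{r_j(s),\ r_i(t)+G_e(t,s)\}.$$
When the label improves, record the pointer $(e,t)$.

**Step 3. Advance or Stop.** If $t<H$, increase $t$ by 1 and return to Step 1. Otherwise stop, and define $r_j(s)=0$ for $s>H$.

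**PROPOSITION 2.** *The LR algorithm uses $O(mHP)$ arithmetic operations and ends with $r_j(s)=\min_cR^c(s)$, the minimum being over paths from $o$ to $j$. The pointers give a minimizing path whenever $s\le H$ and $r_j(s)<1$. Moreover,*
$$r_j(s)\le r_i(t)+G_e(t,s)\qquad\text{for all }e=(i,j)\text{ and }t,s\ge0. \tag{2}$$

*Proof.* Denote the stated minimum by $\bar r_j(s)$. It is zero for $j=o$. It is also zero for $s\ge H$, since one can allow $U$ time units for each arc of a simple path. For $j\ne o$, separating the last arc gives
$$\bar r_j(s)=\min\Big\{1,\ \min_{e=(i,j)}\ \min_{t\ge0}\ [\bar r_i(t)+G_e(t,s)]\Big\}.$$
This yields Eq. 2 for $\bar r$.

Terms with $t\ge s$ can be omitted. The function $G_e(t,\cdot)$ equals 1 before the first possible exit time and changes only at possible exit times. Hence Steps 1 and 2 evaluate this recursion in increasing order of time. Each value of $t$ requires $O(mP)$ operations. □

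The next result shows that no better guarantee is possible, even for a driver who knows the entire realization.

**PROPOSITION 3.** *There is an admissible law under which*
$$\Pr\{T^*>s\}=r_N(s)\qquad\text{for every }s\ge0.$$
*Consequently, for every deadline $s$, the minimax probability of late arrival is $r_N(s)$ for fixed paths, for adaptive policies, and for a driver with complete foresight. The worst-case value of $\mathrm E[T^*]$ is $\sum_{s\ge0}r_N(s)$.*

*Proof.* Let $\xi$ be uniform on $[0,1)$, and define
$$B_i=\min\{t\ge0: r_i(t)\le\xi\}.$$
Then $B_o=0$, and $B_i>t$ if and only if $\xi<r_i(t)$.

Let $\underline a_e(t)$ be the earliest tabulated exit time for entry at $t$. By consistency it is nondecreasing in $t$. For $e=(i,j)$, put
$$a_e(t)=\begin{cases}\underline a_e(t),&t<B_i,\\ \max\{\underline a_e(t),B_j\},&t\ge B_i.\end{cases} \tag{3}$$
These functions are nondecreasing.

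If $s<\underline a_e(t)$, then $G_e(t,s)=1$ and Eq. 1 holds. Otherwise,
$$\{a_e(t)>s\}=\{B_i\le t,\ B_j>s\}=\{r_i(t)\le\xi<r_j(s)\},$$
which has probability at most $G_e(t,s)$ by Eq. 2. The law is therefore admissible.

A driver who enters $(i,j)$ at or after $B_i$ exits at or after $B_j$. Since $B_o=0$, every path reaches $N$ at or after $B_N$. Hence $\Pr\{T^*>s\}\ge r_N(s)$.

Conversely, Propositions 1 and 2 supply a fixed path whose probability of arriving after $s$ is at most $r_N(s)$ under every admissible law. This gives the equality and the minimax statements. Summing over $s$ gives the last assertion. □

**PROPOSITION 4.** *For every simple path $c$ from $o$ to $N$, there is an admissible law under which $\Pr\{T^c>s\}=R^c(s)$ for all $s\ge0$, and no exit is earlier than the table permits. In particular,*
$$Z(c)=\sum_{s\ge0}R^c(s).$$

*Proof.* Apply the construction of Proposition 3 to the network consisting of $c$ alone, and put $a_e=\underline a_e$ on all other arcs. By Proposition 1, no admissible law gives a larger tail probability. □

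Along a path, the law in Eq. 3 describes a slow vehicle that passes node $i$ at time $B_i$ and cannot be overtaken. An observer on one arc may seldom see it, while the driver behind it is delayed repeatedly. The Appendix gives an example.

## 2. ATTAINING THE BOUND WITH EXACT MARGINALS

THE LAW IN EQ. 3 may satisfy Eq. 1 strictly. Increasing its travel times to obtain equality can destroy FIFO, so exact laws require a different construction.

For $0<q\le1$, call the table *$q$-regular* if, on every arc,
$$f_e(\theta,s)\le f_e(t,s)\qquad\text{whenever }\theta<t\text{ and }G_e(t,s-1)<q. \tag{4}$$
In words, an exit time in the upper tail is no more likely for an earlier entry. Call the table *regular* if it is 1-regular.

A time-invariant unimodal PMF satisfies Eq. 4 with $q$ equal to the probability of a value at or above its mode. A time-invariant PMF that is nonincreasing after its smallest value is regular, whatever mass it places on that value.

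Call the table *separated* if, on every arc, the latest exit for entry at $t$ is no later than the earliest exit for entry at $t+1$. These are precisely the tables for which independence over time is compatible with FIFO. They are regular, since the left side of Eq. 4 is then zero.

The first step concerns a single arc, whose subscript is omitted. Probability spaces are enlarged by independent uniform variables when needed.

**PROPOSITION 5.** *Suppose that an arc satisfies Eq. 4. Let $E$ be an event of probability $\mu\le q$, and let $X$ be a bounded nonnegative integer random variable on $E$. There is a random nondecreasing function $a$, with exactly the tabulated marginals, such that for every $s$,*
$$\Pr\{E,\ a(X)>s\}\ \ge\ \min\Big\{\mu,\ \min_{t\ge0}\big[\Pr\{E,\ X>t\}+G(t,s)\big]\Big\}.$$

*Proof.* As $t$ increases, probability mass must cross each exit time $s$ at the rate prescribed by $G$. The construction assigns these crossings first to the outcomes in which the driver will enter soonest.

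Put $F(t)=\Pr\{E,\ X\le t\}$, with the conventions $F(-1)=G(-1,s)=f(-1,s)=0$. Give the outcomes in $E$ a rank $y$, distributed as Lebesgue measure on $(0,\mu]$, such that $X=t$ exactly when $F(t-1)<y\le F(t)$. Define $p(-1,s)=0$ and
$$p(t,s)=\min\big\{\mu,\ \max\{p(t-1,s),F(t-1)\}+G(t,s)-G(t-1,s)\big\}. \tag{5}$$
Then $p(t,s)\ge\max\{p(t-1,s),F(t-1)\}$, and induction on $t$ gives
$$p(t,s)=\min\Big\{\mu,\ \max_{-1\le\theta<t}\,[F(\theta)+G(t,s)-G(\theta,s)]\Big\}. \tag{6}$$
In particular, $p(t,s)=\mu$ for $s\le t$, and $p(t,s)=F(t-1)$ for $s\ge t+U$.

We claim that
$$0\le p(t,s-1)-p(t,s)\le f(t,s). \tag{7}$$
Replacing $s$ by $s-1$ changes the bracket in Eq. 6 by $f(t,s)-f(\theta,s)$, which proves the upper bound. If $G(t,s-1)<q$, this change is nonnegative by Eq. 4. Otherwise the term $\theta=-1$ gives $p(t,s-1)=\mu$. The lower bound follows in both cases.

Now construct $a(t)$ by induction on $t$. On the event $E_t=E\cap\{X\ge t\}$, define it by
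$$a(t)>s\iff y\le p(t,s).$$
This is well defined by Eq. 7. For $t\ge1$ it gives $a(t)\ge a(t-1)$ on $E_t$, because $E_t\subseteq E_{t-1}$ and $p$ is nondecreasing in $t$.

To make the marginal exact, $a(t)$ must take each value $s$ outside $E_t$ with probability
$$f(t,s)-p(t,s-1)+p(t,s).$$
These numbers are nonnegative by Eq. 7, and they sum to $1-\Pr(E_t)$. The mass they place above $s$ is
$$G(t,s)-p(t,s)+F(t-1).$$
For $t=0$, assign these masses arbitrarily. For $t\ge1$, the marginal of $a(t-1)$ is exact by induction. Its mass above $s$ outside $E_t$ is therefore
$$G(t-1,s)-\max\{p(t-1,s),F(t-1)\}+F(t-1).$$
By Eq. 5, this is at most the preceding expression. A quantile coupling outside $E_t$ thus gives $a(t)\ge a(t-1)$ with the required masses. This completes the construction.

Finally, fix $s$. The probability of $E\cap\{X=t,\ a(t)\le s\}$ is $\ell_t=(F(t)-p(t,s))^+$. If every $\ell_t$ is zero, then $\Pr\{E,\ a(X)>s\}=\mu$.

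Otherwise, let $t^*$ be the last index with $\ell_{t^*}>0$. For $t\le t^*$ we have $p(t,s)<\mu$, so Eq. 5 reads
$$p(t,s)-p(t-1,s)=\ell_{t-1}+G(t,s)-G(t-1,s),$$
where $\ell_{-1}=0$. Summing over $t\le t^*$ and using $\ell_{t^*}=F(t^*)-p(t^*,s)$ gives $\sum_t\ell_t=F(t^*)-G(t^*,s)$. Therefore
$$\Pr\{E,\ a(X)>s\}=\mu-F(t^*)+G(t^*,s)=\Pr\{E,\ X>t^*\}+G(t^*,s).\qquad\square$$

**PROPOSITION 6.** *Suppose that the table is $q$-regular.*

1. *For every deterministic policy confined to an acyclic subnetwork, there is an exact law under which, for all $s\ge0$, the policy arrives after $s$ with probability at least $\min\{q,r_N(s)\}$.*
2. *For every simple path $c$, there is an exact law with $\Pr\{T^c>s\}\ge\min\{q,R^c(s)\}$ for all $s\ge0$. Thus, for regular tables, Proposition 4 holds with exact laws.*
3. *If the table is separated, the law in Proposition 3 can be chosen exact.*

*Proof.* For part 1, construct the exit functions one arc at a time, in a topological order of the tail nodes, and advance the driver as they are constructed. Maintain a uniform variable $\xi$ on $[0,1)$ with the following property: if $\xi<q$, the driver's current node $i$ and time $t$ satisfy $r_i(t)\le\xi$. This holds initially.

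When $e=(i,j)$ is treated, it is already determined whether the driver enters $e$, and at what time $X$. Let $E$ be the event that the driver enters $e$ and $\xi<q$. Put $\nu(z)=\Pr\{E,\ \xi<z\}$. This function is nondecreasing and 1-Lipschitz.

On $E$, the inequality $\xi<r_i(t)$ implies $r_i(X)<r_i(t)$, and hence $X>t$. Together with Eq. 2, this gives
$$\Pr\{E,\ X>t\}+G_e(t,s)\ \ge\ \nu(r_i(t))+G_e(t,s)\ \ge\ \nu(r_j(s)).$$
Proposition 5 now supplies an exact $a_e$ for which $Y=a_e(X)$ satisfies $\Pr\{E,\ Y>s\}\ge\nu(r_j(s))$ for all $s$.

Redefine $\xi$ on $E$, preserving its distribution there, by the quantile coupling that pairs small values of $\xi$ with large values of $Y$. Then, almost surely on $E$, $\xi<r_j(s)$ implies $Y>s$ for every $s$. Taking $s=Y$ shows that $r_j(Y)\le\xi$. The property is preserved, and $\xi$ is still uniform.

At the end, $\xi<\min\{q,r_N(s)\}$ implies arrival after $s$. Arcs outside the subnetwork may be given any exact law. This proves part 1.

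Part 2 follows by applying part 1 to the network consisting of $c$ alone.

For part 3, start from Eq. 3 and increase each $a_e(t)$ separately, by a quantile coupling, until its marginal is exact. The result is FIFO because the table is separated. It remains true that $a_e(t)\ge B_j$ for $t\ge B_i$, so the proof of Proposition 3 applies. □

The Appendix shows that regularity cannot simply be omitted.

## 3. MINIMAX EXPECTED TIME PATHS

BY PROPOSITION 4, minimizing $Z(c)$ requires one path that carries a good timetable for every deadline. These timetables do not interact, except that they share the path. It therefore suffices to retain a few deadlines and to round the arrival time once, at the destination.

Suppose that on each arc the largest tabulated travel time, over all entry times, is at most $\kappa$ times the smallest. One may always take $\kappa\le U$. For rational $\varepsilon\in(0,1]$, put
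$$K=\left\lceil\frac{\ln\kappa}{\ln(1+\varepsilon)}\right\rceil.$$
The multiple timetable (MT) algorithm performs Steps 0 to 2 for each $L=1,\dots,H$.

**Step 0. Choose Deadlines.** For $l=0,\dots,K$, set $x_l=L(1+\varepsilon)^l$ and $d^l=\min\{H,\lfloor x_l\rfloor\}$.

**Step 1. Build the Timetable Graph.** Create a node $(i,\theta)$ for every $i\in\mathcal V$ and every vector $\theta=(\theta^0,\dots,\theta^K)\in\{0,\dots,H\}^{K+1}$. For each arc $e=(i,j)$, join $(i,\theta)$ to $(j,\sigma)$ whenever $G_e(\theta^K,\sigma^K)=0$. Give this arc the length
$$\sum_{l=0}^{K-1}(x_{l+1}-x_l)\,G_e(\theta^l,\sigma^l).$$

**Step 2. Find a Candidate.** Find a shortest path from the set of nodes $(o,\theta)$ to $(N,d)$, if one exists. Its *value* is $L$ plus its length.

**Step 3. Stop.** Choose the candidate of least value, project it onto the original network, and delete its cycles.

**PROPOSITION 7.** *The MT algorithm returns a simple path $c$ with $Z(c)\le(1+\varepsilon)\min_{c'}Z(c')$, in time $n^{O(1+\varepsilon^{-1}\log\kappa)}$. For regular tables, the same guarantee holds when the worst case is taken over exact laws.*

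*Proof.* For a given $L$, define
$$\psi(T)=x_0+\sum_{l<K}(x_{l+1}-x_l)\,\mathbf 1\{T>x_l\}.$$
Then $T\le\psi(T)$ for $T\le x_K$, and $\psi(T)\le(1+\varepsilon)T$ for $T\ge L$.

A candidate consists of a path $c$ and $K+1$ timetables, ending at $d^0,\dots,d^K$. The last has risk zero. By Proposition 1, under any admissible law, $T^c\le x_K$ almost surely and $\Pr\{T^c>x_l\}$ is at most the risk of timetable $l$. Hence $\mathrm E[T^c]\le\mathrm E[\psi(T^c)]$ is at most the candidate's value. Deleting cycles preserves this bound.

Now let $c^*$ be an optimal simple path, and let $T$ be its arrival time under the law of Proposition 4. Let $L$ be the least possible value of $T$. It is at least the sum of the smallest travel times on the arcs of $c^*$, so
$$L\le T\le\min\{H,\kappa L\}.$$
For this $L$, we have $R^{c^*}(d^l)=\Pr\{T>x_l\}<1$ for every $l$, and $R^{c^*}(d^K)=0$. Each of these risks is attained by an increasing timetable, whose entries therefore lie in $\{0,\dots,H\}$. Together the timetables form a path in the timetable graph with value
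$$\mathrm E[\psi(T)]\le(1+\varepsilon)Z(c^*).$$

The algorithm solves $H$ shortest path problems with nonnegative lengths, each on at most $m(H+1)^{2K+2}$ arcs. Since $K\le1+2\varepsilon^{-1}\ln\kappa$, the time bound follows. The last assertion follows from Proposition 6, part 2. □

For fixed $\varepsilon$, the running time is polynomial when $\kappa$ is bounded and is $n^{O(\log n)}$ in general. No bound is needed on how abruptly the travel times change.

## 4. LIMITS ON EFFICIENT COMPUTATION

THIS SECTION SHOWS that the exponent in Proposition 7 has the right order and that the adaptive problem is much harder to approximate. Both reductions use acyclic networks with separated tables. Both apply whether the worst case is taken over admissible laws or over exact laws.

### 4.1 A Priori Paths

One-in-three satisfiability asks for an assignment that makes exactly one literal true in each three-literal clause. The exponential time hypothesis (ETH) implies that, for some $\delta>0$, instances with $M$ clauses cannot be decided in time $O(2^{\delta M})$. This follows from IMPAGLIAZZO, PATURI, and ZANE (2001) and the linear-size reduction of SCHAEFER (1978).

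The proof below packs clauses into integers, as in standard reductions to subset sum. It then uses polynomial evaluation, as in Reed–Solomon codes, to turn one violated equation into many.

**PROPOSITION 8.** *Assume ETH. There is a constant $\gamma>0$ such that, for every fixed $0<\varepsilon\le1/30$ and $\kappa\ge4$, no algorithm running in time $O(n^{\gamma\varepsilon^{-1}\ln\kappa})$ always finds a path within a factor $1+\varepsilon$ of $\min_cZ(c)$.*

*Proof.* Put
$$h=\Big\lfloor\frac1{5\varepsilon}\Big\rfloor,\qquad k=\Big\lfloor\frac h4\ln\frac\kappa2\Big\rfloor.$$
Then $k\ge1$ and $k\ge(\ln\kappa)/(96\varepsilon)$. Constants in the $O(\cdot)$ notation below may depend on $\varepsilon$ and $\kappa$.

*The equations.* Take an instance with $M$ clauses and binary variables $x=(x_1,\dots,x_u)$, where $u\le3M$. The *residual* of a clause is its number of true literals minus 1. It is an affine function of $x$ with values in $\{-1,0,1,2\}$.

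Divide the clauses into groups $g=0,\dots,k-1$ of size at most $\lceil M/k\rceil$. Let $Y_g(x)$ be the sum of the residuals in group $g$, weighted by $1,3,3^2,\dots$. No nonzero residual is divisible by 3, so $Y_g(x)=0$ exactly when all these residuals vanish. For $b=1,\dots,2k$, define
$$\Phi_b(x)=\sum_{g=0}^{k-1}b^gY_g(x),\qquad \Phi_{2k+b}(x)=-\Phi_b(x).$$
If $x$ solves the instance, all $4k$ forms vanish. Otherwise at least $k$ of them are positive, because a nonzero polynomial of degree below $k$ has fewer than $k$ roots.

Let $W$ be 1 plus the largest sum of absolute coefficients of any form, including its constant term. Then $W=O(3^{M/k})$.

*The network.* The nodes are $o,0,1,\dots,u,N$. Put $\beta=2W(4k+1)$ and $\beta_i=\beta+6Wi$. For $b=1,\dots,4k$, *window $b$* at node $i$ consists of the times $\beta_i+2Wb+z$ with *offset* $-W\le z<W$. Put $S=\beta_u+\beta$, and define the integers
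$$y_b=2Sh^{4k}(1+1/h)^{b-1},\qquad b=1,\dots,4k+1.$$
Choose $\lambda$ so that $\sum_{b\le4k}\lambda/y_b=1$. There are three kinds of arcs.

- Arc $(o,0)$, entered at time 0, exits in window $b$ at offset $\Phi_b(0)$ with probability $\lambda/y_b$. At later entry times it takes $2\beta$.
- Two deterministic arcs join $i-1$ to $i$. The arc for $x_i=0$ always takes $6W$. The arc for $x_i=1$ takes $6W$ outside the windows. It maps window $b$ into window $b$, adding the coefficient of $x_i$ in $\Phi_b$ to the offset and truncating the result to $[-W,W-1]$.
- Arc $(u,N)$, entered at $t\le S$, exits at $y_b$ for the least $b\le4k$ with $t\le\beta_u+2Wb$. If there is no such $b$, it exits at $y_{4k+1}$. For $t>S$ it takes $y_{4k+1}$.

The table is separated. On the last arc, travel times lie between $y_1/2$ and $y_{4k+1}$, so their ratio is at most $2e^{4k/h}\le\kappa$. On every other arc the ratio is at most 2. The input size is $n=O(M^3W^2)=O(M^39^{M/k})$.

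*The gap.* Paths correspond to assignments $x$. Under an exact law, a driver who starts in window $b$ reaches node $u$ at offset $\Phi_b(x)$, since the choice of $W$ prevents truncation. The arrival time is $y_b$ if $\Phi_b(x)\le0$, and $y_{b+1}$ otherwise. The expected time is therefore
$$\lambda\Big(4k+\frac1h\,\big|\{b:\Phi_b(x)>0\}\big|\Big).$$
No admissible law gives more. Indeed, the first exit time is stochastically no larger than tabulated, and every later exit function is bounded by its nondecreasing tabulated function.

A solution thus has $Z=4k\lambda$. Any other assignment has
$$Z\ge4k\lambda\Big(1+\frac1{4h}\Big)>(1+\varepsilon)\,4k\lambda.$$
A $(1+\varepsilon)$-approximation consequently finds a solution if one exists. If it ran in time $O(n^{\delta k/4})$, it would decide the instance in time $M^{O(1)}9^{\delta M/4}$, apart from the cost of constructing the network.

That cost is $n^{O(1)}$ with an absolute exponent. The total is therefore $O(2^{\delta M})$ whenever $k\ge k_0$, for a constant $k_0\ge1$ depending only on $\delta$. Choose
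$$\gamma=\min\Big\{\frac{\delta}{384},\ \frac1{192k_0}\Big\}.$$
For $k\ge k_0$, the supposed algorithm contradicts ETH. For $k<k_0$, it would run in time $O(\sqrt n)$, which is too little to write down the path in a long series of unit-time arcs. □

Since $\kappa$ may be an arbitrarily large constant, ETH also excludes a polynomial-time approximation scheme for unrestricted $\kappa$.

### 4.2 Time-Adaptive Route Choice

Consider a Boolean formula without negations that is an AND of ORs of ANDs, with $J$ occurrences of variables. Let $\mu$ be the least number of true variables in a satisfying assignment. DINUR and SAFRA (2004) proved that, for every fixed $\eta\in(0,1)$, approximating $\mu$ within $2^{(\log J)^{1-\eta}}$ is NP-hard. The representation of this problem by labeled paths is standard (see CARR et al., 2000).

**PROPOSITION 9.** *For every fixed $\eta\in(0,1)$, and with $\kappa$ unrestricted, it is NP-hard to approximate the least worst-case expected time of an adaptive policy within $2^{(\log n)^{1-\eta}}$. This holds for both deterministic and randomized policies.*

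*Proof.* Represent each inner AND by a chain of links labeled by its variables. Join the chains of each OR in parallel, and join the ORs in series. The resulting graph has $J$ links, and $\mu$ is the least number of distinct labels on a path through it. Number its nodes topologically from $o=0$ to $N=u$. Assume $J\ge2$, and put
$$S=3u,\qquad M_1=2JS,\qquad M_2=2J^2S,\qquad p=\frac1{2J^2}.$$

Create a node $w_g$ for each link $g$ and a detour node $z_x$ for each variable $x$. A link $g=(i,j)$ with label $x$ is replaced by the first three arcs in Table I. Each variable contributes one arc of the fourth kind.

**TABLE I.** *Arcs in the reduction*

| Arc | Cutoff | Normal exit | Delayed exit |
|---|---|---|---|
| $(i,w_g)$ | $3i$ | $3i+1$ | $3i+2$ |
| $(w_g,j)$ | $3i+1$ | $3j$ | none |
| $(w_g,z_x)$ | $S$ | $S+1$ | none |
| $(z_x,N)$ | $S+1$ | $M_1$ | $M_2$ |

An arc entered after its cutoff takes $M_2$ time units. An arc entered by its cutoff exits at the normal time, with one exception: entry exactly at the cutoff gives the delayed exit, if one is listed, with probability $p$. The table is separated and has size polynomial in $J$.

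*Upper bound.* Choose a path with $\mu$ labels. Follow it while the cutoffs are met, and take the detour at the first node $w_g$ reached late. Under any admissible law, a detour is needed with probability at most $Jp$. The probability that some final arc $(z_x,N)$ with a label on the path, entered at $S+1$, exits after $M_1$ is at most $\mu p$. Arrival is never later than $M_2$. By FIFO, the expected time is at most
$$S+JpM_1+\mu pM_2=(\mu+2)S\le3\mu S.$$

*Lower bound.* Take disjoint events $D_x$ of probability $p$, one for each variable. On $D_x$, delay $(z_x,N)$ and all arcs $(i,w_g)$ with label $x$, and no others. On the remaining event, of probability at least $1/2$, delay nothing. This law is exact.

Consider a deterministic policy. If it takes a detour when nothing is delayed, its expected time is at least $M_1/2=JS\ge\mu S$.

Otherwise, when nothing is delayed, it follows a path with at least $\mu$ labels. Let $x$ be one of them. On $D_x$, the policy behaves identically until the first link $g=(i,j)$ labeled $x$, and it then reaches $w_g$ at time $3i+2$. Both continuations arrive no earlier than $M_2$. The expected time is therefore at least $\mu pM_2=\mu S$. The law does not depend on the policy, so the bound extends to randomized policies by averaging.

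The minimax value thus lies in $[\mu S,3\mu S]$. Since $n=J^{O(1)}$, we have $3\cdot2^{(\log n)^{1-\eta}}\le2^{(\log J)^{1-\eta/2}}$ for large $J$. The result of Dinur and Safra completes the proof. □

## 5. CONCLUSIONS AND DISCUSSION

TABLE II SUMMARIZES the results for FIFO networks whose marginals are stochastically bounded by the table.

**TABLE II.** *Routing under unknown dependence*

| Route choice | Probability of late arrival | Expected time |
|---|---|---|
| Wait-and-see | $r_N(s)$, in $O(mHP)$ operations | $\sum_sr_N(s)$, in $O(mHP)$ operations |
| Adaptive | Same value | NP-hard to approximate for unrestricted $\kappa$ |
| A priori | Same value | Factor $1+\varepsilon$ in time $n^{O(1+\varepsilon^{-1}\log\kappa)}$ |

The reversal of difficulty has a simple cause. Under independence, each arc averages the components of a vector label, so rounding errors can accumulate along a path. Under unknown dependence, each deadline is governed by its own timetable, and only the final arrival time need be rounded. An adaptive policy, on the other hand, must allow for every detour failing just when it is needed. Sharing detours then becomes a covering problem.

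The results have limits. They do not give an approximation scheme for the independent model. For exact marginals, the expected time guarantee requires a regular table, and the comparison with complete foresight is proved only for separated tables. Finally, the minimax value can be far above the independent value on a route with many arcs. For regular tables, Proposition 6 shows that this gap can be reduced only by assumptions or measurements beyond the marginals.

## APPENDIX: EXAMPLE PROBLEMS

CONSIDER 100 ARCS in series, on nodes $0,\dots,100$. At every entry time, each arc takes 1 minute with probability 0.9 and 2 minutes with probability 0.1. The table is separated. Under independence, the expected time is 110 minutes.

A timetable incurs risk 0.1 on each arc to which it allots one minute. Hence $r_i(i+k)=\min\{1,(i-k)/10\}$ for $0\le k\le i$, and
$$Z=100+\sum_{j=1}^{100}\min\{1,j/10\}=195.5.$$

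To attain this value with an exact law, choose $d$ uniformly from $\{0,\dots,9\}$ and let arc $(i,i+1)$ take 2 minutes when $t\equiv2i-d\pmod{10}$. This describes trucks that pass every ten minutes, travel at half speed, and cannot be overtaken. The driver catches one after $d$ arcs and arrives at time $200-d$. Thus, even when the marginals are time invariant, replacing travel times by their means requires an assumption about dependence.

Next consider two arcs in series, each taking 1 minute with probability 0.9 and 3 minutes with probability 0.1. This table is not regular. Proposition 4 gives
$$Z=2+0.2+0.2+0.1+0.1=2.6.$$
Under an exact law, FIFO forces an arc that is slow at time $t$ to be slow at time $t+1$. These events have equal probabilities, so they coincide almost surely. Each travel time is then constant over time, and every exact law gives an expected time of 2.4 minutes.
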